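# COUNT-CONSTRAINED CORPUS SAMPLING FROM A SINGLE RECURRENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Corpora in which a pattern has a prescribed frequency help to tell whether a language model misses the pattern because it is rare or because it is hard. Recent work shows that $K$ strings containing $N$ marked events can be drawn exactly from a probabilistic automaton with $|Q|$ states in time $\mathcal O((|Q|^3+K)N^2)$, plus the length of the output. The proof builds a semiring of count vectors, solves for its Kleene star, and establishes five separate sampling theorems. We give a shorter proof of the whole result. Conditioning on the first transition yields a sampler for one string. Dividing the events among the strings is the *same problem on another automaton*, so the same sampler solves it. Exact, at-least and at-least-once constraints share one argument, and no semiring is needed. The proof also allows nondeterminism and, for a fixed alphabet, lowers the term $|Q|^3N^2$ to $|Q|^3+|Q|^2N$.

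## 1 INTRODUCTION

An experiment on how frequency affects learning needs control over frequency. When the training data come from a probabilistic finite-state automaton (PFSA), this means sampling a corpus conditioned on how often a symbol, state or transition occurs in it. The conditioning event can be very unlikely, which rules out rejection sampling. The strings also have unbounded length, so a dynamic program over string positions does not apply directly.

*Measuring Scarcity–Complexity Collision in Language Model Estimation* (Anonymous; henceforth SCC) solves this problem. Its main result is an exact corpus sampler (Thms. 4.4 and 4.5), with variants for other constraints (Thms. C.1–C.3) and a runtime bound (App. C.1). The same construction appears in Snæbjarnarson et al. (2026). If the output has total length $L$, the bound is

$$\mathcal O\big((|Q|^3+K)N^2+L\big), \tag{1}$$

and the fast Fourier transform (FFT) replaces $N^2$ by $N\log N$. Both accounts lift the automaton to a *binning semiring*, derive a closed form for its star operation, and run Lehmann's (1977) algorithm over it.

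We prove the result, with its variants and both runtime bounds, in two steps: *(i)* one recurrence gives a sampler for a single path, together with the numbers that sampler needs; and *(ii)* the per-string counts of a corpus form a path in a small acyclic automaton, to which step *(i)* applies unchanged. The argument uses no result of either account. Its tools are classical and are credited in §5.

## 2 AUTOMATA, EVENTS AND COUNTS

It is convenient to treat starting and stopping as transitions. An **automaton** $\mathcal A$ has a finite set $Q$ of states, a start state $s\in Q$, a sink $\bot\notin Q$, and a finite set $E$ of transitions $e\colon q\to r$ with $q\in Q$ and $r\in Q\cup\{\bot\}$. Parallel transitions are allowed. Each transition has a **weight** $w(e)\ge0$ and a **count** $c(e)\in\{0,1,2,\dots\}$, and the weights leaving each $q\in Q$ sum to $1$.

A **path** $\pi$ from $q$ is a finite sequence of consecutive transitions from $q$ to $\bot$. Its weight $w(\pi)$ is the product of their weights, and its count $c(\pi)$ is the sum of their counts. We assume that generation stops almost surely from every state. The path weights then define a random path $\Pi(q)$, with $\Pi(\bot)$ empty.

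**Relation to PFSAs.** SCC uses initial weights $\lambda$, final weights $\rho$, and counts $\phi_\lambda,\phi_\delta,\phi_\rho$ on initial states, transitions and final states. To obtain our form, add new states $s$ and $\bot$, transitions $s\to q$ of weight $\lambda(q)$ and count $\phi_\lambda(q)$, and transitions $q\to\bot$ of weight $\rho(q)$ and count $\phi_\rho(q)$. Then discard the states that are reached with probability zero. Path probabilities and counts are unchanged. Our stopping assumption now says only that the PFSA defines a distribution over strings, as SCC also assumes. Strings are read off the sampled paths, so symbols and determinism play no further role.

**Cost model.** As in SCC, arithmetic operations and uniform random draws have unit cost. In runtime bounds, $N$ stands for $\max(N,2)$. We use three standard facts, all only for the runtime:

- An invertible $d\times d$ matrix can be inverted in time $\mathcal O(d^3)$.
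- Two sequences of length at most $d$ can be convolved in time $\mathcal O(d^2)$, or $\mathcal O(d\log d)$ by FFT (Cooley & Tukey, 1965).
- For a distribution on $d$ outcomes, an *alias table* can be built in time $\mathcal O(d)$, after which each exact draw takes time $\mathcal O(1)$ (Vose, 1991).

## 3 SAMPLING WITH PRESCRIBED COUNTS

**The constraint.** Let $\bowtie$ be either $=$ or $\ge$. Fix a corpus size $K\ge1$, a target $N\ge0$, and a **cap** $R\in\{1,\dots,N+1\}$. For independent copies $\pi_1,\dots,\pi_K$ of $\Pi(s)$, consider the event

$$C\overset{\text{def}}{=}\Big\{\sum_{k=1}^K\min\big(c(\pi_k),R\big)\bowtie N\Big\}. \tag{2}$$

If $R=N+1$, the cap does not affect $C$: the capped and uncapped sums are either equal or both larger than $N$. So $C$ asks for **exactly** $N$ events, or for **at least** $N$ events. If $R=1$ and $\bowtie$ is $=$, then $C$ asks that exactly $N$ strings contain the event **at least once**. These are the three constraints of SCC. Proofs for this section are in App. A.

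### 3.1 One Path

For $n\in\mathbb Z$, let

$$h_n(q)\overset{\text{def}}{=}\mathbb P\big(c(\Pi(q))\bowtie n\big).$$

We write $h^=$ or $h^\ge$ when the relation matters. Conditioning on the first transition gives

$$h_n(q)=\sum_{e\colon q\to r}w(e)\,h_{n-c(e)}(r)\qquad(q\in Q). \tag{3}$$

Since $\Pi(\bot)$ is empty and counts are nonnegative, the boundary values are

$$h_n(q)=\mathbb 1\{0\bowtie n\}\qquad\text{if }q=\bot\text{ or }n<0. \tag{4}$$

The sampler repeatedly picks a term of Eq. (3) in proportion to its size.

**Definition 3.1** (Guided Walk). Suppose $h_n(s)>0$. The procedure $\mathrm{Walk}(\mathcal A,\bowtie,n)$ starts at the pair $(s,n)$. At $(q,m)$ with $q\neq\bot$, it chooses $e\colon q\to r$ with probability

$$\frac{w(e)\,h_{m-c(e)}(r)}{h_m(q)} \tag{5}$$

and moves to $(r,m-c(e))$. On reaching $\bot$, it returns the chosen transitions.

**Theorem 3.1** (Sampling a Path). *If $h_n(s)>0$, then $\mathrm{Walk}(\mathcal A,\bowtie,n)$ stops almost surely, and its output has the law of $\Pi(s)$ conditioned on $c(\Pi(s))\bowtie n$.*

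### 3.2 A Corpus

The capped count of one path equals $i\in\{0,\dots,R\}$ with probability

$$z_i\overset{\text{def}}{=}\begin{cases}h^=_i(s)&\text{if }i<R,\\ h^\ge_R(s)&\text{if }i=R.\end{cases}$$

**Definition 3.2** (Ladder). The **ladder** $\mathcal B$ is the automaton with states $K,\dots,1$, start state $K$ and sink $0$. For each state $k$ and each $i\in\{0,\dots,R\}$, it has a transition $k\to k-1$ of weight $z_i$ and count $i$.

A random path of $\mathcal B$ is a list $(y_1,\dots,y_K)$ of independent capped counts, and its own count is their sum. A constraint on a corpus of $\mathcal A$ has thus become a constraint on one path of $\mathcal B$. The **corpus sampler** is:

1. Draw $(y_1,\dots,y_K)$ by $\mathrm{Walk}(\mathcal B,\bowtie,N)$.
2. Independently for each $k$, draw $\pi_k$ by $\mathrm{Walk}(\mathcal A,=,y_k)$ if $y_k<R$, and by $\mathrm{Walk}(\mathcal A,\ge,R)$ if $y_k=R$.

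**Theorem 3.2** (Sampling a Corpus). *If $\mathbb P(C)>0$, the corpus sampler has exactly the law of $K$ independent copies of $\Pi(s)$ conditioned on $C$. Including preprocessing, it takes time*

$$\mathcal O\big(|Q|^3+(|Q|^2+|E|)R+KN^2+L\big), \tag{6}$$

*where $L$ is the number of transitions returned. With the FFT, $KN^2$ becomes $KN\log N$.*

A deterministic automaton over a fixed alphabet has $|E|=\mathcal O(|Q|)$, so Eq. (6) implies Eq. (1), with or without the FFT. For growing alphabets, the original sampler also pays the term $|E|R$, since it stores a weight for each transition and count.

## 4 THE THREE CONSTRAINTS AS SPECIAL CASES

We now read off the five sampling theorems of SCC. Its Thms. 4.5 and C.3 are the cases $=$ and $\ge$ of Thm. 3.1; App. B translates the notation. For the other three, write $g_n(k)$ for the function $h_n(k)$ of the ladder. The $k$-th step on the ladder leaves state $K-k+1$, so Thm. 3.1 and Eq. (5) give

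$$\mathbb P\Big(y_k=i\;\Big|\;C,\ \sum_{j<k}y_j=m\Big)=z_i\,\frac{g_{N-m-i}(K-k)}{g_{N-m}(K-k+1)} \tag{7}$$

whenever the conditioning event has positive probability.

**Exactly $N$ events.** Take $R=N+1$ and the relation $=$. Then $g_n(k)$ is entry $n$ of the $k$-fold convolution of $z$, and Eq. (7) is Thm. 4.4.

**At least $N$ events.** Take $R=N+1$ and the relation $\ge$. Summing Eq. (7) over $i\ge t$ gives the conditional probability that string $k$ has at least $t$ events, for $t\le R$. This is the quantity sought in Thm. C.1.

**At least once in $N$ strings.** Take $R=1$ and the relation $=$. Then $g_n(k)=\binom kn z_1^nz_0^{k-n}$, and Eq. (7) at $i=1$ equals $(N-m)/(K-k+1)$. This is Thm. C.2. No convolutions are needed in this case, so the runtime is $\mathcal O(|Q|^3+|E|+K+L)$.

## 5 RELATED WORK

The closest works are SCC and Snæbjarnarson et al. (2026), which contain the only proofs of the full result that we know. The problem is theirs, as are the plan of drawing counts before paths and the pooling of large counts in one class. SCC also proves its path sampler correct by a telescoping product, and Snæbjarnarson et al. use alias tables. Butoi et al. (2025) apply the binning semiring to string lengths. The table shows what our proof removes.

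| Task | SCC | Here |
|---|---|---|
| Obtain count probabilities | Binning semiring, lifted automaton, Thms. 4.1–4.3 | Definition of $h$ |
| Sum over cycles | Arden's rule, closed-form star and its uniqueness (B.3–B.6), Lehmann's algorithm | One real matrix inverse |
| Sample a path | Two auxiliary automata, Thms. 4.5 and C.3 | Thm. 3.1 |
| Divide events among strings | Three derivations, Thms. 4.4, C.1 and C.2 | Thm. 3.1 again |

Our tools are older. Eq. (5) is Doob's (1957) $h$-transform on state–counter pairs. It is also the rule behind the recursive method of random generation (Hickey & Cohen, 1983; Flajolet et al., 1994). For objects of fixed length, Denise et al. (2010) use that method to prescribe letter counts, and Titsias et al. (2016) attach counters to hidden Markov models. First-step equations and the matrix inverse in App. A.1 belong to the theory of absorbing chains (Kemeny & Snell, 1960). A similar inverse removes zero-reward states from phase-type distributions (Hobolth et al., 2019). For $R=1$, the ladder's table is the familiar one for Bernoulli variables conditioned on their sum (see Heng et al., 2020, App. A).

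The obvious way to apply these tools to a corpus is to concatenate $K$ copies of $\mathcal A$, attach a counter, and tabulate one $h$-transform. This gives the right law but not Eq. (1). The table has about $KN|Q|$ entries, which is too many when, for example, $K=|Q|^3$ and $N$ is constant. Our contribution is to apply one theorem to $\mathcal A$ and to the ladder separately, in a form that covers all three constraints. This meets the bound without a second sampling argument.

## 6 CONCLUSION

Count-constrained corpus sampling follows from the first-step equation of a Markov chain, applied to the given automaton and to a ladder of per-string counts. The equation supplies both the sampling rule and the means to compute it. Because the count-zero transitions are the same at every value of the counter, the cubic cost in $|Q|$ is paid only once.

**Limitations.** Like the original bounds, ours count exact arithmetic operations. We do not analyze rounding or bit complexity, and we report no experiments. We also do not reprove SCC's algebraic statements about general base semirings, which the sampling result does not need.

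## REFERENCES

Anonymous. *Measuring scarcity–complexity collision in language model estimation.* Manuscript.

A. Butoi et al. Training neural networks as recognizers of formal languages. *ICLR*, 2025. arXiv:2411.07107.

J. W. Cooley and J. W. Tukey. An algorithm for the machine calculation of complex Fourier series. *Mathematics of Computation*, 19, 1965.

A. Denise, Y. Ponty, and M. Termier. Controlled non-uniform random generation of decomposable structures. *Theoretical Computer Science*, 411, 2010. arXiv:1006.0423.

J. L. Doob. Conditional Brownian motion and the boundary limits of harmonic functions. *Bulletin de la Société Mathématique de France*, 85, 1957.

P. Flajolet, P. Zimmermann, and B. Van Cutsem. A calculus for the random generation of labelled combinatorial structures. *Theoretical Computer Science*, 132, 1994.

J. Heng, P. E. Jacob, and N. Ju. A simple Markov chain for independent Bernoulli variables conditioned on their sum. arXiv:2012.03103, 2020.

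T. Hickey and J. Cohen. Uniform random generation of strings in a context-free language. *SIAM Journal on Computing*, 12, 1983.

A. Hobolth, A. Siri-Jégousse, and M. Bladt. Phase-type distributions in population genetics. *Theoretical Population Biology*, 127, 2019. arXiv:1806.01416.

J. G. Kemeny and J. L. Snell. *Finite Markov Chains.* Van Nostrand, 1960.

D. J. Lehmann. Algebraic structures for transitive closure. *Theoretical Computer Science*, 4, 1977.

V. Snæbjarnarson, A. Svete, J. Valvoda, R. Boumasmoud, B. DuSell, and R. Cotterell. Causally evaluating the learnability of formal language tasks. arXiv:2606.09822, 2026.

M. K. Titsias, C. C. Holmes, and C. Yau. Statistical inference in hidden Markov models using $k$-segment constraints. *Journal of the American Statistical Association*, 111, 2016. arXiv:1311.1189.

M. D. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Transactions on Software Engineering*, 17, 1991.

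## A PROOFS

**Theorem 3.1** (Sampling a Path). *If $h_n(s)>0$, then $\mathrm{Walk}(\mathcal A,\bowtie,n)$ stops almost surely, and its output has the law of $\Pi(s)$ conditioned on $c(\Pi(s))\bowtie n$.*

*Proof.* The walk enters only pairs at which $h$ is positive, and there its step probabilities sum to $1$ by Eq. (3).

Let $\pi=e_1\cdots e_\ell$ be a path from $s$ with $w(\pi)>0$ and $c(\pi)\bowtie n$. Let $(q_t,n_t)$ be the pair reached from $(s,n)$ after its first $t$ transitions. The rest of $\pi$ witnesses that $h_{n_t}(q_t)>0$, and $h_{n_\ell}(\bot)=1$ by Eq. (4). So the walk returns $\pi$ with probability

$$\prod_{t=1}^{\ell}\frac{w(e_t)\,h_{n_t}(q_t)}{h_{n_{t-1}}(q_{t-1})}=\frac{w(\pi)}{h_n(s)}.$$

This is the required conditional probability. These numbers sum to $1$ over all such $\pi$, so the remaining outcomes, including running forever, have total probability $0$. ∎

**Theorem 3.2** (Sampling a Corpus). *If $\mathbb P(C)>0$, the corpus sampler has exactly the law of $K$ independent copies of $\Pi(s)$ conditioned on $C$. It runs within the bound of Eq. (6), where the FFT replaces $KN^2$ by $KN\log N$.*

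*Proof of exactness.* The count of a random ladder path satisfies the constraint $\bowtie N$ with probability $\mathbb P(C)>0$, so step 1 is defined. It selects only values $y_k$ with $z_{y_k}>0$, so step 2 is defined too.

Fix a corpus $(\pi_1,\dots,\pi_K)$ of positive weight that satisfies $C$, and put $y_k=\min(c(\pi_k),R)$. The sampler returns this corpus precisely when step 1 returns $(y_1,\dots,y_K)$ and step 2 returns each $\pi_k$. By Thm. 3.1, applied to $\mathcal B$ and to $\mathcal A$, this has probability

$$\frac{\prod_k z_{y_k}}{\mathbb P(C)}\cdot\prod_k\frac{w(\pi_k)}{z_{y_k}}=\frac{\prod_k w(\pi_k)}{\mathbb P(C)}.$$

These are the required conditional probabilities, and they sum to $1$. ∎

### A.1 RUNTIME OF THE CORPUS SAMPLER

*Proof of the bound in Thm. 3.2.*

(1) **The table for $\mathcal A$.** For $q,r\in Q$, let $W_{qr}$ be the total weight of the count-zero transitions from $q$ to $r$. As an equation between vectors indexed by $Q$, Eq. (3) reads

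$$h_n=Wh_n+b_n,$$

where $b_n$ collects the terms with $c(e)>0$ or $r=\bot$. Thus $b_n$ is computable in time $\mathcal O(|E|)$ from $h_0,\dots,h_{n-1}$ and Eq. (4).

The sum of row $q$ of $W^t$ is at most the probability that $\Pi(q)$ has more than $t$ transitions, so $W^t\to0$. Hence $v=Wv$ implies $v=W^tv\to0$, and $I-W$ is invertible. Invert it once and compute

$$h_n=(I-W)^{-1}b_n\qquad(n=0,\dots,R)$$

for both relations. This takes time $\mathcal O(|Q|^3+(|Q|^2+|E|)R)$ and also yields $z$.

(2) **The table for $\mathcal B$.** On the ladder, Eq. (3) reads

$$g_n(k)=\sum_{i=0}^Rz_i\,g_{n-i}(k-1)\qquad(0\le n\le N),$$

with boundary values given by Eq. (4). For each $k=1,\dots,K$, this is one convolution of sequences of length at most $2N+2$. The total time is $\mathcal O(KN^2)$, or $\mathcal O(KN\log N)$ by FFT.

(3) **The walks.** Each of the $K$ ladder steps is drawn directly from Eq. (5) in time $\mathcal O(R)$. For $\mathcal A$, build an alias table for each relation and each pair $(q,m)$ with $-1\le m\le R$ and $h_m(q)>0$. By Eq. (4), the table for $m=-1$ serves all negative $m$. Building the tables takes time $\mathcal O(|E|R)$, after which each of the $L$ transitions takes time $\mathcal O(1)$.

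Since $R\le N+1$, these costs add up to Eq. (6). ∎

## B TRANSLATION TO THE BINNING NOTATION

This appendix is not used in the proofs. It checks that the guided walks are the automata named in the original statements.

The binning semiring of order $D$ consists of polynomials in $x$ subject to $x^{D+1}=x^D$, and a transition $e$ is lifted to $w(e)x^{c(e)}$. The backward weight of $q$ is by definition the sum of the lifted weights of all paths from $q$:

$$\boldsymbol\beta_\phi(q)=\sum_{\pi\text{ from }q}w(\pi)\,x^{\min(c(\pi),D)}=\sum_{i<D}h_i^=(q)\,x^i+h_D^\ge(q)\,x^D.$$

With $m<D$ events still required, the automaton $\mathcal A'$ of Thm. 4.5 weights $e\colon q\to r$ by the ratio of the coefficients of $x^m$ in $w(e)x^{c(e)}\boldsymbol\beta_\phi(r)$ and in $\boldsymbol\beta_\phi(q)$. This is Eq. (5) for $=$. The automaton $\mathcal A''$ of Thm. C.3 uses the sums of the coefficients of degree at least $m$ instead, which is Eq. (5) for $\ge$. Stopping its counter when no events remain changes nothing, because $h^\ge_m=1$ for all $m\le0$. Finally, for $D=R=N+1$, the allsum $\boldsymbol Z$ has coefficients $z_i$, so $(\boldsymbol Z^{\otimes k})_n=g_n^=(k)$ for $n\le N$.

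SCC has some indexing slips: its printed $\mathcal A'$ does not update the counter, and its Thm. 4.4 uses the overflow coefficient for an exact count. We read those statements as in Snæbjarnarson et al. (2026, Thms. 4.4–4.5 and Alg. 2), where the counter is updated, the order is $N+1$, and strings are numbered from $1$.
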